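# Which Selection Diagrams Let External Controls Add Power to a Hybrid Trial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls are usually admitted to a randomized trial only if some set of covariates makes them exchangeable with the internal controls. We ask which selection diagrams, with arbitrary hidden variables, allow external controls to increase asymptotic power at all. When treatment acts on the outcome directly or through measured mediators, the diagrams fall into three types that can be recognized in polynomial time. In the first, external controls can replace the control arm. In the second, they add power, but no number of them can replace it. In the third, they add no power. With baseline covariates alone, an adjustment set exists exactly in the first type, so the usual criterion misses all of the second. We give a different complete criterion for several endpoints connected only through hidden causes. There, an endpoint independent of the primary one can add power. We also construct an estimator that attains the efficiency bound.

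## 1. Introduction

A hybrid trial supplements its randomized control arm with records of control patients collected elsewhere. Valancius et al. (2023) organize its analysis around two tools. A selection diagram determines whether covariate adjustment makes the two kinds of control exchangeable. An efficiency bound then measures the benefit when it does.

The treatment effect, however, is already identified by randomization. External controls can therefore be useful without identifying the control mean. This raises two questions that the adjustment criterion does not separate. **(1)** Which diagrams let external controls add power? **(2)** Which let them take the place of the control arm?

The answers depend on two nested sets of vertices. Suppose that only baseline covariates and the outcome are measured. Replacement requires that no selection node point into the outcome's confounded component among its ancestors. Added power requires only that none point into a subset of that component, its *core*. In a three-variable example with no adjustment set, 50 external controls are worth about 37 randomized ones.

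### 1.1 Related Work

Li et al. (2023) derived the efficiency bound under mean exchangeability and showed that it improves on the trial-only bound of Hahn (1998). General theories of data fusion cover shared conditional distributions (Li and Luedtke, 2023; Graham et al., 2024), shared finite-dimensional functionals (Hu et al., 2022), and shared conditional functionals (Xu et al., 2026). These theories start from a list of what is shared. To prove that a diagram offers nothing, one must account for everything it implies.

The graphical objects we use are known. The core is the maximal C-tree of Shpitser and Pearl (2006). Its role in equality constraints appears in Shpitser and Pearl (2008), Shpitser et al. (2018) and Evans (2021). Subbaswamy et al. (2019) use interventional distributions for stable prediction when no useful conditional distribution is invariant, which is the closest precedent for our second type. The identification formula for our first type is standard in transportability (Bareinboim and Pearl, 2013; Lee et al., 2020), and its condition resembles the recanting district criterion (Shpitser, 2013). None of this work determines when a trial gains information.

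Our calculations use a three-sample version of the theorem of Evans (2018) that discrete hidden-variable models have no equality constraints beyond the nested Markov ones. We prove the version we need. Nabi et al. (2026) and Wei (2026) develop one-sample efficiency theory for nested Markov models. Guo et al. (2023) characterize the informative variables in a fully measured graph. Drton and Richardson (2008) characterize when sample moments are maximum likelihood estimates in Gaussian covariance graphs.

### 1.2 Outline

Section 2 defines the model, and Section 3 states the graphical criteria, which are the main contribution. Section 4 computes the bound and attains it. Sections 5 and 6 describe their use. Proofs are in the Supporting Information.

## 2. Setting

### 2.1 Data Structure

We observe independent samples from three groups: $n_t$ treated patients, $n_c$ internal controls and $n_e$ external controls. A record is $x=(x_v)_{v\in V}$, where the finite set $V$ contains the outcome $Y$, the baseline covariates and any later measurements. Each variable has a standard Borel state space and a reference probability measure $\mu_v$ that is not a point mass. Write $\mu=\prod_v\mu_v$.

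A selection diagram is a directed acyclic graph on $V$ with three further kinds of parentless node:

- mutually independent hidden variables $U$;
- the treatment $A$, whose children form a set $\Gamma\subseteq V$;
- selection nodes $S$, each with one child, whose children form a set $\Delta\subseteq V$.

An arrow into a hidden variable is first redirected to that variable's children (Evans, 2016). Thus an imbalanced, unmeasured direct cause of $Y$ puts $Y$ in $\Delta$. We write $v\leftrightarrow w$ if $v$ and $w$ share a hidden parent.

In group $g\in\{t,c,e\}$, the *mechanism* $k_v^g$ is the conditional $\mu_v$-density of $x_v$ given its measured and hidden parents. The observed density is $p^g=E_U\prod_v k_v^g$.

**Assumption 1.** *Invariance*: the law of $U$ is the same in all groups, $k_v^t=k_v^c$ for $v\notin\Gamma$, and $k_v^e=k_v^c$ for $v\notin\Delta$.

**Assumption 2.** *Positivity*: the mechanisms are bounded above and away from zero.

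The state spaces and laws of the hidden variables are unrestricted. A *law* is a triple $(p^t,p^c,p^e)$ generated in this way. It is a *null law* if $p^t=p^c$.

### 2.2 Target Parameter

The target is the average treatment effect in the study population,
$$\tau=\int y\,(p^t-p^c)\,d\mu,$$
where $y\in L^2(\mu_Y)$ is a nonconstant function of the outcome, usually the outcome itself. Its efficiency bound is
$$B(n_t,n_c,n_e)=\sup\frac{\dot\tau^2}{\sum_g n_gE^g[(s^g)^2]},\qquad 0/0:=0.$$
The supremum is over one-parameter submodels whose densities are differentiable in supremum norm, with scores $s^g$. The trial-only bound $B(n_t,n_c,0)$ uses the same diagram, so any difference between the two is due to the external records.

Near a null law, the best asymptotic power of a one-sided level-$\alpha$ test is $\Phi(\tau/\sqrt B-z_{1-\alpha})$ (van der Vaart, 1998, Section 25.6). We therefore say that external controls **add power** at a null law if
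$$B(n_t,n_c,n_e)<B(n_t,n_c,0).$$
A property holds *generically* if it holds on an open dense set of null laws, in supremum norm. Sample sizes are positive unless displayed as zero.

## 3. Graphical Criteria

### 3.1 Three Types of Diagram

A set $W\subseteq V$ is *connected* if it is connected by the edges $\leftrightarrow$ within it. Its connected components are its *districts*. Let $\mathrm{an}(v)$ denote the ancestors of $v$ in $V$, including $v$.

The *core* $\langle u\rangle$ is the largest connected set containing $u$ in which every vertex has a directed path to $u$ inside the set. To compute it, start from $V$ and alternately restrict to the ancestors of $u$ and to the district of $u$ until nothing changes.

Suppose that $\varnothing\ne\Gamma\subseteq\mathrm{an}(Y)$, so that every child of treatment is the outcome or a mediator. A diagram has

- **type I** if no district of $\mathrm{an}(Y)$ meets both $\Gamma$ and $\Delta$;
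- **type III** if $\langle u\rangle$ meets $\Delta$ for every $u\in\Gamma$;
- **type II** otherwise.

Types I and III exclude each other because $\langle u\rangle$ lies within one district of $\mathrm{an}(Y)$.

**Theorem 1.** *For any state spaces, the following hold.*

1. *In type I, external controls generically add power. At every law, $\tau$ is identified without internal controls, and $B(n_t,0,n_e)<\infty$.*
2. *In type II, external controls generically add power. Generically there is also a constant $\kappa>0$, depending only on $p^c$, such that*
$$B(n_t,n_c,n_e)\ge\kappa/n_c\quad\text{for all }n_t,n_c,n_e.$$
3. *In type III, $B(n_t,n_c,n_e)=B(n_t,n_c,0)$ at every null law.*

*Whether external controls add power at a given null law depends neither on $p^e$ nor on the sample sizes.*

The table gives examples, with covariates $Z_i$ and an interim outcome $Y_1$.

| Treatment arrows | Other arrows | Type |
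|---|---|---|
| $A\to Y$ | $S\to Z_1\to Y$ | I |
| $A\to Y$ | $S\to Z_1\to Z_2\to Y,\ Z_1\leftrightarrow Y$ | II |
| $A\to Y$ | the previous row with $Z_1\to Y$ added | III |
| $A\to Y$ | $S\to U\to Y$ | III |
| $A\to Y_1,\ A\to Y$ | $Y_1\to Y,\ S\to Y$ | II |
| $A\to Y_1$ | $S\to Y_1\to Y$ | III |

In the fifth row, the outcome mechanism differs arbitrarily between populations, yet borrowing adds power. In the last row it is identical, yet borrowing adds none. The reason is that in type III a difference between populations can imitate, to first order, any effect of treatment.

### 3.2 Baseline Covariates

In the setting of Valancius et al., $V=Z\cup\{Y\}$, $\Gamma=\{Y\}$, and $Y$ has no children.

**Corollary 1.** *In this setting:*

*(a) Some $X\subseteq Z$ d-separates $Y$ from the selection nodes if and only if the diagram has type I.*

*(b) If $\langle Y\rangle\cap\Delta=\varnothing$, then at every null law the bound is strictly below Hahn's:*
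$$B(n_t,n_c,n_e)<(n_t^{-1}+n_c^{-1})\,E^c\{\mathrm{Var}^c(y\mid Z)\}.$$

*(c) Suppose that every covariate is an ancestor of $Y$. External records lower the bound at some law, not necessarily null, if and only if $\langle v\rangle\cap\Delta=\varnothing$ for some $v\in V$.*

Thus adjustment is the criterion for replacing the control arm, and the core is the criterion for adding power. Part (c) reflects a separate benefit. When effects are heterogeneous, external records can help estimate the covariate distribution over which they are averaged.

### 3.3 Secondary Endpoints

Treatment may also affect endpoints that do not cause $Y$. We settle this case when there are no arrows between measured variables, so that all their dependence comes from hidden causes. Vertices outside $\Gamma$ are then baseline proxies or negative control outcomes.

Two vertices *touch* if they are equal or share a hidden parent. A *relay* is either one vertex outside $\Gamma$ or a pair of vertices that do not touch. A *chain* is a sequence
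$$\{Y\},\ I_1,\ \ldots,\ I_l,\ \{w\},\qquad l\ge0,\quad w\in\Gamma\setminus\Delta,$$
in which each $I_i$ is a relay and, for any two consecutive sets, every vertex of either touches some vertex of the other. A search over $O(|V|^2)$ sets decides whether a chain exists.

**Theorem 2.** *Suppose that $Y\in\Gamma$ and there are no directed edges within $V$. If there is no chain, external controls add power at no null law, whatever the state spaces. If there is a chain, they generically add power for suitable finite state spaces and a suitable $y$.*

For example, take five endpoints $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$, all in $\Gamma$. Let endpoint 2 be primary and let only endpoint 4 lie outside $\Delta$. These two endpoints are independent within each group. Nevertheless,
$$\{2\},\ \{1,3\},\ \{2,4\},\ \{3,5\},\ \{4\}$$
is a chain, so borrowing can add power. If endpoint 5 is not recorded, there is no chain and the gain disappears.

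## 4. Estimation

### 4.1 What the Populations Share

This section applies to every diagram. Suppress the group label, and let $M_v$ denote integration over $x_v$ with respect to $\mu_v$. Put $Q[W]=E_U\prod_{v\in W}k_v$, which depends only on the variables in $W$ and their measured parents $\mathrm{pa}(W)$. Then $Q[V]=p$, $Q[\varnothing]=1$, and
$$M_vQ[W]=Q[W\setminus v]\ \text{ if $v\in W$ has no child in $W$},\qquad Q[W]=\prod_KQ[K],\tag{1}$$
where $K$ runs over the districts of $W$. For any topological order, each such district satisfies (Tian and Pearl, 2002)
$$Q[K]=\prod_{v\in K}\frac{Q[W_{\le v}]}{Q[W_{<v}]}.\tag{2}$$

A set is *reachable* if it can be obtained from $V$ by repeatedly removing a childless vertex or passing to a district. A nonempty, connected, reachable set $C$ is *intrinsic*. Its *head* $H=H(C)$ consists of its vertices with no child in $C$. Define
$$\theta_C=\prod_{v\in H}(\mathrm{id}-M_v)\,Q[C].$$
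These coordinates are a variant of the parameters of Evans and Richardson (2019).

Fix one reduction from $V$ to each intrinsic set. Equations (1) and (2) then give a formula $\theta=\Theta(p)$. Conversely, the product in (1) and the identity
$$Q[C]=\theta_C-\sum_{\varnothing\ne J\subseteq H}(-1)^{|J|}Q[C\setminus J]\tag{3}$$
recursively express $p$ as a polynomial $\Psi(\theta)$.

Both maps are analytic in supremum norm near the model. Their derivatives are built from integrations and multiplications by bounded functions. They therefore extend to bounded operators on $L^2$ that depend analytically on the base point. Write $R^g=\Psi'(\theta^g)$.

Let $\mathcal E_C$ consist of the $L^2(\mu)$ functions of $x_{C\cup\mathrm{pa}(C)}$ annihilated by every $M_v$, $v\in H$. Put $\mathcal E=\bigoplus_C\mathcal E_C$. Let $\mathcal E_\Gamma$ be the sum over only those $C$ that meet $\Gamma$, and define $\mathcal E_\Delta$ likewise. By Assumption 1, the coordinates of every law lie in
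$$\mathcal A=\{(a^t,a^c,a^e)\in\mathcal E^3:\ a^t-a^c\in\mathcal E_\Gamma,\ \ a^e-a^c\in\mathcal E_\Delta\}.$$

**Proposition 1.** *At every law, the coordinate derivatives of submodels are dense in $\mathcal A$, and $\Theta'(p^g)R^g$ is the identity on $\mathcal E$. Hence $\|a\|_g^2=\int(R^ga)^2/p^g\,d\mu$ defines a norm equivalent to the $L^2$ norm, and*
$$B(n_t,n_c,n_e)=\sup_{a\in\mathcal A}\Big\{2\ell(a)-\sum_gn_g\|a^g\|_g^2\Big\},\qquad \ell(a)=\int y\,(R^ta^t-R^ca^c)\,d\mu.\tag{4}$$

### 4.2 Efficient Estimators and Inference

Let $n=\sum_gn_g$ and $\lambda_g=n_g/n$. We use a cross-fitted one-step estimator (Chernozhukov et al., 2018). Split each group in half.

1. Estimate the densities by $\tilde p^g$ on the first halves.
2. Project $(\Theta(\tilde p^g))_g$ orthogonally onto $\mathcal A$ to obtain $\hat\theta$. Put $\hat p^g=\Psi(\hat\theta^g)$ and $\hat R^g=\Psi'(\hat\theta^g)$.
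3. Let $\hat a$ maximize (4) with $\hat p,\hat R,\lambda_g$ in place of $p,R,n_g$. Denote the maximum by $n\hat B$, and put $\hat s^g=\hat R^g\hat a^g/\hat p^g$.
4. With $\mathbb P^g$ the average over the second half of group $g$, compute
$$\int y\,(\hat p^t-\hat p^c)\,d\mu+\sum_g\lambda_g\Big(\mathbb P^g\hat s^g-\int\hat s^g\hat p^g\,d\mu\Big).$$

Exchange the halves and average the two results to obtain $\hat\tau$.

**Theorem 3.** *Suppose that the $\lambda_g$ have positive limits, that $B>0$, and that $\|\tilde p^g-p^g\|_\infty=o_P(n^{-1/4})$ for each group. Then $\hat\tau$ is regular and asymptotically linear, $(\hat\tau-\tau)/\sqrt B\to N(0,1)$ in distribution, and $\hat B/B\to1$ in probability.*

For categorical data, empirical frequencies satisfy the rate condition.

## 5. Analysis Pipeline

The type of a diagram can be determined before external records are acquired. Type I permits a single-arm analysis if the diagram is trusted. Type II supports borrowing through Theorem 3, but requires a randomized control arm that grows with the desired precision. In type III, external records should receive no credit in a sample size calculation based on local power. In the setting of Section 3.2, the search for an adjustment set should therefore be followed, if it fails, by a check of $\langle Y\rangle$.

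## 6. Worked Example

Consider the second row of the table, and also allow $S\to Z_2$. In a hypothetical trial, $Z_1$ indicates early diagnosis, whose frequency differs between populations. It shares a hidden cause, disease severity, with the outcome. It affects the outcome only through baseline supportive care $Z_2$.

No adjustment set exists. However,
$$\psi_j=\sum_iE^g(Y\mid Z_1=i,Z_2=j)\,P^g(Z_1=i)$$
is the same for $g=c$ and $g=e$. This is the constraint of Robins (1986) and Verma and Pearl (1990). For binary variables, Proposition 1 shows that it is the only equality restriction besides randomization.

Take a null law at which $Y$ is independent of the covariates in every group, with variance $\sigma^2$. Put $\gamma_j^g=E^g\{1/P^g(Z_2=j\mid Z_1)\}$. The plug-in estimates $\hat\psi_j^g$ are asymptotically uncorrelated, with variances $\sigma^2\gamma_j^g/n_g$. Each $\hat\psi_j^c$ has asymptotic covariance $\sigma^2/n_c$ with the internal control mean. Regressing the difference in means on the contrasts $\hat\psi_j^c-\hat\psi_j^e$ gives
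$$B=\frac{\sigma^2}{n_t}+\frac{\sigma^2}{n_c}\left\{1-\sum_j\frac1{\gamma_j^c+(n_c/n_e)\gamma_j^e}\right\}.$$

Let $P(Z_1=1)$ be 0.5 in the trial and 0.7 externally. Let $P(Z_2=Z_1\mid Z_1)=0.7$ in both, and take $n_c=50$.

| External controls | 0 | 50 | 500 | $\infty$ |
|---|---|---|---|---|
| Randomized control arm with the same bound | 50 | 86.6 | 211.7 | 312.5 |

These bounds are computed in the model that permits arbitrary confounding of $Z_1$ and $Y$. By continuity, nearly the same values hold at nearby laws where that confounding is present.

## 7. Discussion

Exchangeability given covariates is sufficient for borrowing, but a selection diagram can justify borrowing without it. The price is a limit on what the external records are worth.

The conclusions are first-order asymptotic, and they assume a correct diagram and bounded mechanisms. Classification takes polynomial time, but the efficient estimator may involve exponentially many coordinates. Its rate condition is demanding when many variables are continuous. Two classification problems remain open. One concerns diagrams that have both directed edges between measured variables and children of treatment outside $\mathrm{an}(Y)$. The other concerns laws away from the null, beyond Corollary 1(c).

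## Supporting Information

### S1. The Core

**Lemma 1.** *Every reachable set containing $u$ contains $\langle u\rangle$ and can be reduced to it. In particular, $\langle u\rangle$ is intrinsic with head $\{u\}$.*

**Proof.** Each vertex of $\langle u\rangle$ other than $u$ has a child in $\langle u\rangle$, and $\langle u\rangle$ is connected. So a reduction step that retains $u$ retains $\langle u\rangle$. Continue such steps until none shrinks the set. The result is connected, and $u$ is its only childless vertex. It is therefore contained in $\langle u\rangle$. $\square$

### S2. Proof of Proposition 1

**A way to modify mechanisms.** The following device adapts the parity constructions of Shpitser and Pearl (2006) and Evans (2021).

Let $C$ be connected. For each edge of a spanning tree of $C$, append an independent fair sign to a hidden parent of its two endpoints. Let $\eta_v$ be the product of the signs on the tree edges at $v$. For $J\subseteq C$, the mean of $\prod_{v\in J}\eta_v$ is one if $J=\varnothing$ or $J=C$. Otherwise it is zero, because some tree edge leaves $J$.

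For $v\in C$, replace $k_v$ by $k_v+\eta_v\delta_v$. Here $\delta_v$ is a uniformly small function of the same arguments as $k_v$, with $M_v\delta_v=0$. Averaging over the signs shows that $Q[W]$ changes by
$$1\{C\subseteq W\}\ E_U\prod_{v\in C}\delta_v\prod_{v\in W\setminus C}k_v.\tag{5}$$

Making one $\delta_v$ proportional to $\epsilon$ gives a submodel through the original law. Finitely many modifications with independent signs add up to first order. Indeed, a surviving term in the expansion uses each modification at all of its vertices or at none, so cross terms are $O(\epsilon^2)$. Bounded $\delta_v$ suffice, since scaling constants can be absorbed into the factor that carries $\epsilon$.

**Reduction to density.** Along any submodel, $\theta$ has a derivative $a\in\mathcal A$, with $\dot p^g=R^ga^g$ and $a^g=\Theta'(p^g)\dot p^g$. All claims follow by continuity once these $a$ are shown to be dense. For (4), also optimize over scalar multiples of $a$.

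**One intrinsic set.** Fix an intrinsic $C$ with head $H$. Let
$$\varphi=\prod_{v\in H\cup\mathrm{pa}(C)}f_v(x_v),$$
where the factors are bounded and $M_vf_v=0$ for $v\in H$. These products span a dense subspace of $\mathcal E_C$, because $C\setminus H\subseteq\mathrm{pa}(C)$ and $H\cap\mathrm{pa}(C)=\varnothing$.

Split each state space into sets $\mathcal X_v^0,\mathcal X_v^1$ of positive measure. For each $j\in\{0,1\}^{C\setminus H}$, make one modification. Start from
$$\delta_v=f_v\quad(v\in H),\qquad \delta_v=k_v\,\frac{1\{x_v\in\mathcal X_v^{j_v}\}-\pi_v}{1-\pi_v}\quad(v\in C\setminus H),$$
where $\pi_v$ is the $k_v$-probability of $\mathcal X_v^{j_v}$. Next, for each $w\in\mathrm{pa}(C)$, choose a child in $C$ and multiply that child's $\delta$ by $f_w(x_w)$. If $w\in C$, also multiply it by $1\{x_w\in\mathcal X_w^{j_w}\}$.

Each $\delta_v$ is still bounded, with $M_v\delta_v=0$. Where its indicator equals one, the displayed fraction equals one. Summing $\prod_{v\in C}\delta_v$ over $j$ therefore gives $\varphi\prod_{v\in C\setminus H}k_v$. By (5), the derivative of $Q[W]$ is
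$$1\{C\subseteq W\}\ \varphi\,Q[W\setminus H].\tag{6}$$

**Three groups.** This modification respects Assumption 1 when applied in all groups, since $\delta_v$ depends on the group only through $k_v$. If $C$ meets $\Gamma$, its effect can be confined to group $t$ by multiplying one $\delta_v$, $v\in C\cap\Gamma$, by $1\{g=t\}$. If $C$ meets $\Delta$, it can likewise be confined to group $e$.

Thus, for $(\varphi^g)$ in a dense subspace of $\mathcal A$, some submodel has coordinate derivative $a^g=L^g\varphi^g$, where
$$(L^g\varphi)_C=\varphi_C\,Q^g[C\setminus H(C)]+\prod_{v\in H(C)}(\mathrm{id}-M_v)\sum_{C'\subsetneq C}\varphi_{C'}\,Q^g[C\setminus H(C')].$$
The operator $L^g$ is triangular under inclusion. Its diagonal blocks multiply by functions that are free of the head variables and bounded above and away from zero. So it has a bounded inverse.

The $C$-components of $L^g$ and its inverse involve only subsets of $C$ and the mechanisms of vertices in $C$. Hence $(L^g)_g$ and its inverse both preserve $\mathcal A$. The attainable derivatives are therefore dense. $\square$

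### S3. Null Laws

At a null law, write $p$, $R$ and $\|\cdot\|$ for the quantities common to groups $t$ and $c$. Let $h=Rd^*/p$, with $d^*\in\mathcal E_\Gamma$, be the $L^2(p)$ projection of $y$ onto the closed space
$$\mathcal T_\Gamma=\{Rd/p:d\in\mathcal E_\Gamma\}.$$

**Lemma 2.** *For any diagram, $B(n_t,n_c,0)=(n_t^{-1}+n_c^{-1})E(h^2)$ at a null law. External controls add power there if and only if $d^*\notin\mathcal E_\Delta$.*

**Proof.** Put $\bar n=n_tn_c/(n_t+n_c)$, $d=a^t-a^c$ and $\bar a=(n_ta^t+n_ca^c)/(n_t+n_c)$. Then $\ell(a)$ is the inner product of $d^*$ and $d$, so the objective in (4) equals
$$\frac{\|d^*\|^2}{\bar n}-\bar n\Big\|d-\frac{d^*}{\bar n}\Big\|^2-(n_t+n_c)\|\bar a\|^2-n_e\|a^e\|_e^2.$$
The two middle terms vanish exactly when $a^t=d^*/n_t$ and $a^c=-d^*/n_c$. If $n_e=0$, take $a^e=a^c$. If $n_e>0$, the supremum is attained, by norm equivalence. It equals $\|d^*\|^2/\bar n$ exactly when $(d^*/n_t,-d^*/n_c,0)\in\mathcal A$, which means $d^*\in\mathcal E_\Delta$. $\square$

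Since $d^*$ depends only on $p$, this proves the last sentence of Theorem 1. The dependence is analytic, because $d^*$ solves a boundedly invertible linear equation with analytic coefficients.

**Lemma 3.** *A Hilbert-space-valued analytic function of $p^c$ that is nonzero at one null law is generically nonzero.*

**Proof.** Openness follows from continuity. Represent that law by mechanisms $k^\circ$ and any other null law by mechanisms $k$. In both we may take the treated mechanisms equal to the control ones. Pair the corresponding hidden variables independently. Then $(1-\alpha)k+\alpha k^\circ$ generates null laws for $\alpha$ in an open interval containing $[0,1]$. Along this path the function is analytic and is nonzero at $\alpha=1$. Its zeros therefore cannot accumulate at $\alpha=0$. $\square$

### S4. Proof of Theorem 1

For reachable $W$, let $r_W$ be the derivative of $Q[W]$ in a coordinate direction $a$, so that $r_V=Ra$. The differentiated forms of (1) and (2) hold along submodels. By Proposition 1, they hold for every $a\in\mathcal E$.

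**Type III.** If an intrinsic set contains some $u\in\Gamma$, it contains $\langle u\rangle$ and so meets $\Delta$. Thus $\mathcal E_\Gamma\subseteq\mathcal E_\Delta$, and Lemma 2 applies.

**Replacement in type I.** The internal control density of $x_{\mathrm{an}(Y)}$ is $\prod_KQ^c[K]$, over the districts of $\mathrm{an}(Y)$. Each factor equals $Q^t[K]$ or $Q^e[K]$. Equation (2) then identifies $\tau$.

Similarly, $\int yR^ca^c\,d\mu$ involves only the $a_C^c$ with $C\subseteq\mathrm{an}(Y)$. Each such $C$ lies in one district, so $a_C^c$ equals $a_C^t$ or $a_C^e$. Hence $|\ell(a)|$ is at most a constant times $\|a^t\|_t+\|a^e\|_e$, and $B(n_t,0,n_e)<\infty$.

For the remaining parts, choose bounded functions $z_v(x_v)$ with $M_vz_v=0$, $M_vz_v^2=1$ and $\int yz_Y\,d\mu\ne0$. For each $v\in\mathrm{an}(Y)\setminus\{Y\}$, choose a child $v^+\in\mathrm{an}(Y)$. Let $b>0$ be small.

**Added power in types I and II.** Choose $u\in\Gamma$ with $\langle u\rangle\cap\Delta=\varnothing$. We first show that, whenever $k_v\equiv1$ on $\mathrm{an}(u)$,
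$$\int z_u\,Ra\,d\mu=\int z_u\,a_{\langle u\rangle}\,d\mu\qquad(a\in\mathcal E).\tag{7}$$
Reduce $V$ to $\mathrm{an}(u)$ by removing childless vertices, and then reduce to $\langle u\rangle$. Removing a vertex other than $u$ preserves $\int z_ur_W\,d\mu$. Within $\mathrm{an}(u)$ every $Q[W]$ equals one, so $r_W=\sum_Kr_K$ over districts. If $u\notin K$, then $r_K$ is free of $x_u$, because $u$ has no child in $\mathrm{an}(u)$. Passing to the district of $u$ therefore also preserves the integral. Finally, $a_{\langle u\rangle}=(\mathrm{id}-M_u)r_{\langle u\rangle}$ and $M_uz_u=0$. This proves (7).

In all groups, set $k_{v^+}=1+bz_vz_{v^+}$ along the path $u,u^+,\ldots,Y$, and set every other mechanism to one. Then $E(yz_u)$ is a power of $b$ times $\int yz_Y\,d\mu$, and so is nonzero. The submodel $k_u^t=1+\epsilon z_u$ shows that $z_u\in\mathcal T_\Gamma$. By (7),
$$\int z_u\,d^*_{\langle u\rangle}\,d\mu=E(hz_u)=E(yz_u)\ne0.$$
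By Lemma 3, $d^*_{\langle u\rangle}\ne0$ generically. Since $\langle u\rangle$ misses $\Delta$, Lemma 2 gives the claim.

**The floor in type II.** If $a\in\mathcal E_\Gamma\cap\mathcal E_\Delta$, then $(0,a,0)\in\mathcal A$. Hence $B\ge\kappa/n_c$, where
$$\kappa=\sup_{0\ne a\in\mathcal E_\Gamma\cap\mathcal E_\Delta}\frac{(\int yRa\,d\mu)^2}{\|a\|^2}.$$
By Lemma 3, it suffices to find one null law at which the linear functional in the numerator is nonzero.

Let $K$ be a district of $\mathrm{an}(Y)$ that meets both $\Gamma$ and $\Delta$. It is intrinsic; let $H$ be its head. Let $F$ be the smallest set containing $H$ and closed under $v\mapsto v^+$. For $v\in F$, put
$$q_v=z_v\prod_{w\in F:\,w^+=v}z_w.$$
In all groups, take $k_v=1+bq_v$ for $v\in F\setminus H$ and $k_v=1$ otherwise.

No vertex of $H$ is a parent of another, so $\varphi=\prod_{v\in H}q_v$ is a product of the kind used in (6). That modification changes only the coordinates of sets containing $K$. It thus gives $a\in\mathcal E_\Gamma\cap\mathcal E_\Delta$ with
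$$\int yRa\,d\mu=\sum_{H\subseteq J\subseteq F}b^{|J\setminus H|}\int y\prod_{v\in J}q_v\,d\mu.$$
For $w\in F\setminus\{Y\}$, the exponent of $z_w$ is $1\{w\in J\}+1\{w^+\in J\}$. A term vanishes if any of these exponents is one. Only $J=F$ survives, and it contributes $b^{|F\setminus H|}\int yz_Y\,d\mu\ne0$. $\square$

### S5. Proof of Corollary 1

**(a)** Consider a path from a selection node to $Y$ that is open given $X=\mathrm{an}(Y)\setminus\{Y\}$. Its colliders are ancestors of $Y$, and hence so are all its interior vertices. The measured ones are conditioned on and must be colliders. The path is therefore $S\to Y$, or $S\to v\leftrightarrow\cdots\leftrightarrow Y$ within $\mathrm{an}(Y)$. Such a path exists exactly when the type is not I. When it exists it is an inducing path, and no set of measured variables separates its endpoints (Richardson and Spirtes, 2002, Theorem 4.2).

**(b)** The function $Q[Z]$ involves only coordinates $C\subseteq Z$. So every element of $\mathcal T_\Gamma$ has mean zero given $Z$, and $h$ is the projection of $\tilde y=y-E(y\mid Z)$. If $h\ne\tilde y$, the strict inequality follows from Lemma 2.

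Suppose that $h=\tilde y$, so that $r_V=\tilde yp$ in the direction $d^*$. Follow a reduction from $V$ to $\langle Y\rangle$, placing $Y$ last in the order. At each stage $M_Yr_W=0$, as follows. A removal step integrates out a covariate. At a district step, every factor in (2) other than $Q[W]$ has derivative zero, so
$$r_K=r_W/Q[W\setminus K].$$
The multiplier is positive and free of $x_Y$, which preserves the property.

Composing the steps gives $r_{\langle Y\rangle}=d^*_{\langle Y\rangle}$ and a positive function $\omega$ with
$$\int y\,d^*_{\langle Y\rangle}\,d\mu=E\{\omega(Z)\,y\tilde y\}=E\{\omega(Z)\mathrm{Var}(y\mid Z)\}>0.$$
Thus $d^*\notin\mathcal E_\Delta$, and Lemma 2 again gives strict inequality.

**(c)** If every core meets $\Delta$, so does every intrinsic set. We may then always take $a^e=0$ in (4), and there is no gain.

Otherwise let $\langle u\rangle$ miss $\Delta$. The case $u=Y$ is covered by Theorem 1. For $u\ne Y$, use the path construction of S4, but set $k_Y^c=k_Y^e=1$. The submodel $k_u=1+\epsilon z_u$ in all groups has scores $z_u$ and $\dot\tau\ne0$. By (7), the first-order condition for the maximizer $a$ of (4) gives
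$$\sum_gn_g\int z_u\,a^g_{\langle u\rangle}\,d\mu\ne0.$$
The three components agree, because $\langle u\rangle$ misses both $\Gamma$ and $\Delta$. Hence $a^e\ne0$, and setting $n_e=0$ strictly increases the maximum. $\square$

### S6. Proof of Theorem 2

Here every set is reachable, $Q[W]$ is the marginal density of $x_W$, and sets that do not touch are independent. Call a nonempty set *constrained* if it is disconnected or misses $\Gamma$. Let $\mathcal N_W\subseteq L^2(p)$ be the closed span of the products $\prod_Kf_K(x_K)$ over the districts of $W$, with bounded mean-zero factors.

**The orthogonal complement.** We claim that a mean-zero function $s$ belongs to $\mathcal T_\Gamma$ exactly when it is orthogonal to $\mathcal N_W$ for every constrained $W$.

Let $r_W$ be the $W$-margin of $sp$. The claimed orthogonality is equivalent to
$$r_W=\sum_Kr_K\,Q[W\setminus K]\ \text{ for all }W,\qquad r_C=0\ \text{ for connected }C\text{ missing }\Gamma.$$
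To see this, integrate against products over districts and split each factor into its mean and its centered part. These equations hold for $s\in\mathcal T_\Gamma$. Conversely, suppose they hold, and put $d_C=\prod_{v\in C}(\mathrm{id}-M_v)r_C$. Then $d\in\mathcal E_\Gamma$, and the $r_W$ solve the differentiated recursion (1), (3). Hence $sp=Rd$.

**Added power implies a chain.** Call two sets *related* if every district of each touches the other set. If $W$ and $W'$ are unrelated, then $\mathcal N_W\perp\mathcal N_{W'}$, because one centered factor is independent of all the others. Call a constrained set *reached* if a sequence of constrained sets leads to it from $\{Y\}$, with consecutive sets related.

The spaces $\mathcal N_W$ of unreached constrained sets are orthogonal to $y$ and to those of reached sets. Therefore $y-Ey-h$ lies in the closed span of the reached spaces.

If external controls add power, then $d_C^*\ne0$ for some connected $C$ that meets $\Gamma$ and misses $\Delta$. So $h$ is not orthogonal to $\mathcal N_C$, and $C$ is related to $\{Y\}$ or to a reached set. We obtain a related sequence from $\{Y\}$ to $C$ whose interior sets are constrained.

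Regard these sets as layers and their districts as nodes. Draw a forward edge between touching districts in consecutive layers. Consider the stretch between two successive single-node layers. Each intervening layer has at least two nodes, and each node lies on a forward path across the stretch. So no one node separates its ends. If there are intervening layers, Menger's theorem gives two internally disjoint paths.

Move a token along each path, using bidirected edges within districts and crossing between layers simultaneously. The tokens occupy different districts of the same set, so they form a relay at each step.

When tokens at $v$ and $v'$ both touch a single-node layer, move the first along a path in that layer toward $v'$. At the first vertex that touches $v'$, replace the pair by that single vertex. All earlier pairs are relays. The reverse operation splits one token into two. An interior single-node layer misses $\Gamma$, so one token can move through it as a relay. In the final layer $C$, move the token until it first meets $\Gamma$. This is a chain.

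**A chain implies added power.** First merge terms of the chain. Keep a current set $T$, initially $\{Y\}$. If its union with the next term is disconnected, replace $T$ by that union. Otherwise, start a new set with that term.

Each added vertex touches the current set, and each district of the current set contains a vertex of the latest term. In particular, $\{Y\}$ is never enlarged and the final singleton starts a new set. We obtain
$$T_0=\{Y\},\ T_1,\ \ldots,\ T_m=\{w\},$$
where the interior sets are constrained and every $C_i=T_{i-1}\cup T_i$ is connected.

Let $x_v=(\zeta_{v,0},\ldots,\zeta_{v,m})\in\{\pm1\}^{m+1}$, with $\mu$ uniform. Put $\xi_i=\prod_{v\in T_i}\zeta_{v,i}$ and $y=\xi_0$. Define
$$p_{-1}=p_0=1,\qquad p_i=p_{i-1}+\epsilon_i\,\xi_{i-1}\xi_i\,p_{i-2}.$$

For small $\epsilon_i$, chosen successively, $p_i$ is in the model. To construct its mechanisms $k^{(i)}$, start from $k^{(-1)}=k^{(0)}=1$ and modify $k^{(i-1)}$ on $C_i$. Take $\delta_v$ proportional to $k_v^{(i-2)}$ times the signs of $v$ that occur in $\xi_{i-1}\xi_i$. These functions are centered, since $k^{(i-2)}$ involves neither level of signs. In (5), the preceding modification can be used only on $C_{i-1}\setminus C_i$. This is a proper subset of $C_{i-1}$, so it averages out. The change is therefore the stated multiple of $\xi_{i-1}\xi_ip_{i-2}$.

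Use $p_i$ in all three groups. Let $h_i$ be the corresponding projection, and put $\beta_i=\int h_i\xi_ip_{i-1}\,d\mu$. Since $h_0=\xi_0$, we have $\beta_0=1$. Continuity of the projection gives, as $\epsilon_i\to0$,
$$\int h_i\xi_ip_i\,d\mu=\beta_i+\epsilon_i\int h_i\xi_{i-1}p_{i-2}\,d\mu=\beta_i+\epsilon_i\{\beta_{i-1}+o(1)\}.\tag{8}$$

The density $p_i$ is a combination of products of evenly many distinct $\xi_j$. So the factor of $\xi_i$ on each district of $T_i$ has mean zero, and $\xi_i\in\mathcal N_{T_i}$. For $0<i<m$, the left side of (8) is therefore zero. Inductively, small nonzero $\epsilon_i$ give $\beta_i\ne0$.

At the last step, perturb the treated mechanism of $w\in\Gamma$ by $k_w^{(m-1)}\zeta_{w,m}$. The modification on $C_m$ averages out, so the density derivative is $\xi_mp_{m-1}$. The projection property gives
$$\beta_m=\int y\,\xi_mp_{m-1}\,d\mu=0.$$
By (8), $\int h_m\zeta_{w,m}p_m\,d\mu\ne0$ for small nonzero $\epsilon_m$. Thus $d^*_{\{w\}}\ne0$. Since $w\notin\Delta$, Lemmas 2 and 3 finish the proof. $\square$

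### S7. Proof of Theorem 3

The projection onto $\mathcal A$ integrates out variables, centers the heads, and averages over groups that share a coordinate. It is bounded in supremum norm. Hence $\|\hat\theta-\theta\|_\infty=o_P(n^{-1/4})$.

With probability tending to one, the $\hat p^g$ are bounded away from zero and the estimated quadratic form is coercive. Its maximizer depends continuously on $\hat\theta$. So $\hat B/B\to1$, and $\hat s^g-s^g\to0$ in $L^2$, both in probability, where $s^g$ is the population version of $\hat s^g$.

For one split, the estimation error is $\sum_g\lambda_g(\mathbb P^g-E^g)\hat s^g$ plus
$$\sum_g\lambda_g\int\hat s^g(p^g-\hat p^g)\,d\mu-\int y\,\{(p^t-\hat p^t)-(p^c-\hat p^c)\}\,d\mu.\tag{9}$$
Since $\Psi$ is a polynomial, we have, in supremum norm,
$$p^g-\hat p^g=\hat R^g(\theta^g-\hat\theta^g)+O_P(\|\theta-\hat\theta\|_\infty^2).$$
Because $\theta-\hat\theta\in\mathcal A$, the first-order condition for $\hat a$ cancels the linear terms in (9). What remains is $o_P(n^{-1/2})$.

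Conditional on the training halves, Chebyshev's inequality allows $\hat s^g$ to be replaced by $s^g$ in the empirical term, with error $o_P(n^{-1/2})$. After averaging the two splits, $\hat\tau-\tau$ is $n^{-1}$ times the sum of $s^g$ over all records, up to $o_P(n^{-1/2})$. This quantity has mean zero and variance $n^{-1}\sum_g\lambda_gE^g[(s^g)^2]=B$.

Asymptotic normality follows from the central limit theorem. The population first-order condition says that $(s^g)$ is a gradient of $\tau$, which gives regularity. $\square$
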